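# On the Minimax Estimation of the Odds-Ratio from Grouped Bernoulli Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Bernoulli regressions are sampled independently at the same $n$ points of a regular grid in $[0,1]^d$. Only the numbers of successes in cubic cells of side $b$, with $L=nb^d$ points each, are recorded. The regression functions are bounded away from 0 and 1 and have Hölder smoothness $0<\beta\le1$, while their odds-ratio has smoothness $\gamma\ge\beta$. Assuming that $b\le n^{-\eta}$ for some $\eta>0$ and that $(d-2)\gamma\le d$, which always holds for $d\le2$, we prove that the minimax rate for the odds-ratio at a point is
$$b^\gamma+\inf_{r=1,2,\dots}\Big\{L^{r-1}b^{2r\beta}+\big(L^{r-1}/n\big)^{\gamma/(2\gamma+d)}\Big\}.$$
In particular, the bias $b^{2\beta}$ caused by collapsing the cells can be beaten in order if and only if $nb^{2\beta+d}\to0$ and $2\beta<d\gamma/(2\gamma+d)$. We also treat a constant odds-ratio greater than 1 with an unrestricted baseline. There, a given larger value can be consistently rejected if and only if the expected number of cells in which the second count exceeds the first tends to infinity.

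**Key words:** odds-ratio, Bernoulli regression, grouped data, non-collapsibility, minimax rate.

Let $t_1,\dots,t_n$ be the centres of $n$ equal cubes forming a partition of $[0,1]^d$; for $d=1$ they are $t_i=(2i-1)/(2n)$. At each $t_i$ we have two Bernoulli variables $Y_i^{(1)},Y_i^{(2)}$ with means $p_1(t_i),p_2(t_i)$, all $2n$ variables being independent. With $q_k=1-p_k$, the object of interest is the odds-ratio
$$\theta(x)=\frac{p_1(x)q_2(x)}{q_1(x)p_2(x)}.$$

Divide $[0,1]^d$ into cubes $I_1,\dots,I_N$ of side $b=b_n$ with centres $x_1,\dots,x_N$. We call them cells. The numbers $1/b$ and $bn^{1/d}$ are integers, so each cell contains $L=nb^d$ design points. We observe only
$$S_j^{(k)}=\sum_{t_i\in I_j}Y_i^{(k)},\qquad \hat p_{kj}=S_j^{(k)}/L,\qquad k=1,2,\quad j=1,\dots,N.$$
Matched data take this form when they are reported by age group or by district. The $\hat p_{kj}$ are the kernel estimates of $p_k(x_j)$ with the rectangular kernel.

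Substitution of kernel estimates into the odds-ratio was studied in [1], where consistency and asymptotic normality were proved for this design with $d=1$; see also [2]. Averaging, however, changes an odds-ratio even when it is constant. This is its non-collapsibility [3], a form of the aggregation bias of nonlinear models [4]. We ask how much of this error belongs to the substitution method, and how much is unavoidable once only the averages are known.

Minimax rates for a smooth difference of rough regressions were obtained in [5, 6] from individual data, and optimal rates for one regression in [7] from pooled tests. Non-collapsibility does not arise in those problems, and we know of no earlier minimax result for the present one.

Fix $0<\beta\le1$, $\gamma\ge\beta$, $M>0$ and $0<\kappa\le1/4$. Let $\gamma_0$ be the largest integer less than $\gamma$. Denote by $\Sigma$ the class of pairs $(p_1,p_2)$ such that

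- $\kappa\le p_1,p_2\le1-\kappa$ and $|p_2(x)-p_2(x')|\le M|x-x'|^\beta$;
- the derivatives of $\theta$ of orders $1,\dots,\gamma_0$ are bounded by $M$, and those of order $\gamma_0$ are Hölder with exponent $\gamma-\gamma_0$ and constant $M$.

Then $p_1$ is also Hölder with exponent $\beta$. Fix $x_0\in[0,1]^d$ and define
$$\mathcal R_n=\inf_{\hat\theta}\sup_\Sigma\mathsf E|\hat\theta-\theta(x_0)|,$$
where $\hat\theta$ ranges over all functions of the counts. Put $\delta=b^\beta$, $\Lambda=L\delta^2=nb^{2\beta+d}$ and, for integers $r\ge1$,
$$B_r=\frac{\Lambda^r}{L},\qquad V_r=\Big(\frac{L^{r-1}}n\Big)^{\gamma/(2\gamma+d)},\qquad \psi_n=b^\gamma+\inf_{r\ge1}(B_r+V_r).$$

Theorems 1 and 2 show that $\mathcal R_n\asymp\psi_n$ if $b\le n^{-\eta}$ and $(d-2)\gamma\le d$. The term $B_1=b^{2\beta}$ is the error of substitution. The estimate of order $r$ also uses the fluctuations of the counts, through moments up to order $r$. Each additional order multiplies this bias by $\Lambda$ and divides the effective sample size by $L$.

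For example, let $d=1$, $\beta=1/10$, $\gamma=2$ and $L\asymp n^{1/20}$. The orders $r=1,2,3,4$ give the rates $n^{-0.19}$, $n^{-0.33}$, $n^{-0.36}$, $n^{-0.34}$, and no estimate improves on the third.

Positive constants $c,C$ do not depend on $n$, $b$, $x_0$ or the element of $\Sigma$. We first note that, with $R=\lceil3+d/\beta\rceil$,
$$\Lambda\le1\quad\text{implies}\quad B_R\le V_R.\tag{1}$$
Indeed, if $L\ge n^{\beta/(d+2\beta)}$, then $V_R\ge1\ge B_R$. Otherwise $\Lambda\le n^{-\beta/d}$, and $B_R\le1/n\le V_R$.

The sequence $V_r$ is nondecreasing, and so is $B_r$ when $\Lambda>1$. Hence the infimum in $\psi_n$ may be restricted to $r\le R$ at the cost of a factor 2. Since $V_2=b^{d\gamma/(2\gamma+d)}\ge b^\gamma$, it follows that, as $b\to0$, we have $\psi_n=o(b^{2\beta})$ exactly when $\Lambda\to0$ and $2\beta<d\gamma/(2\gamma+d)$.

We now construct the statistics of order $r\ge2$. Let $\rho$ be a trial value of the odds-ratio, $a$ a trial value of $p_2$, and $w$ a formal variable. Put
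$$\mu=1-a+\rho a,\qquad y=y(w)=(\rho-1)w+\rho\mu w^2,$$
$$F_1(u)=1+\mu(\mu u-\rho a)w,\qquad F_2(v)=1-\rho(v-a)w.$$
Define a linear functional on polynomials in $w$ by
$$\mathcal L_r\Big(\sum_s c_sw^s\Big)=\sum_{s=1}^r s\binom{2r-s-1}{r-1}(1-\rho)^{s-1}(\rho\mu)^{r-s}c_s .$$

**Lemma 1.** *For all real $u,v$,*
$$F_1(u)F_2(v)=1+\mu\{u(1-v)-\rho(1-u)v\}\,w-(\mu u-\rho a)(v-a)\,y.\tag{2}$$
*Moreover, $\mathcal L_r(y^k)=0$ for every integer $k\ge0$ other than $r$.*

**Proof.** The coefficients of $1$ and of $w^2$ in (2) plainly agree. The coefficients of $w$ are affine in each of $u,v$, and they agree at the four points of $\{0,1\}^2$.

For $\rho\ne1$, the binomial expansion of $(\rho-1+\rho\mu w)^{-r}$ gives
$$\mathcal L_r(f)=(-1)^{r-1}(\rho-1)^{2r-1}\operatorname*{Res}_{w=0}\frac{f'(w)}{y(w)^r}.$$
If $f=y^k$ with $k\ne r$, then $f'/y^r$ is the derivative of $ky^{k-r}/(k-r)$, so its residue is zero. The case $\rho=1$ follows by continuity. ∎

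Consider
$$H_j(\rho,a)=\mathcal L_r\Big(\prod_{t_i\in I_j}F_1(Y_i^{(1)})F_2(Y_i^{(2)})\Big).$$
It depends on the data only through $S_j^{(1)},S_j^{(2)}$. It is a polynomial of degree at most $3r$ in $\rho$ and at most $2r$ in $a$. Estimating functions that are insensitive to a nuisance parameter to high order are known from [9, 10]. Here each cell has $L$ nuisance parameters and only two counts, and (2) is what allows us to treat all of them together.

To remove $a$, we replace its powers by products of independent estimates, in the spirit of [11]. The polar form $H^\circ(a_1,\dots,a_{2r})$ of a polynomial $H(a)$ of degree at most $2r$ is obtained by replacing $a^l$ with $\sigma_l(a_1,\dots,a_{2r})/\binom{2r}l$, where $\sigma_l$ is the elementary symmetric polynomial. It is the only symmetric multi-affine function that equals $H$ on the diagonal. It therefore commutes with affine changes of variable, and equivalence of norms gives
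$$|H^\circ(a_1,\dots,a_{2r})|\le C\max\{|H(a)|:\ \min_l a_l\le a\le\max_l a_l\}.\tag{3}$$

For each $j$ choose $2r$ distinct cells $I_{j_1},\dots,I_{j_{2r}}$ nearest to $I_j$ and different from it, and set
$$T_j(\rho)=H_j^\circ(\rho;\hat p_{2j_1},\dots,\hat p_{2j_{2r}}).$$

**Lemma 2.** *Let $(p_1,p_2)\in\Sigma$, $r\ge2$, $N>2r$ and $\Lambda\le1$. Suppose that $\varepsilon=|\rho-\theta(x_j)|+b^{\min(\gamma,1)}\le1/L$. Then*
$$\big|L^{-1}\mathsf ET_j(\rho)-\omega_j(\theta(x_j)-\rho)\big|\le C\big\{B_r+b^{\min(\gamma,1)}+\varepsilon(L\varepsilon+\sqrt\Lambda)\big\},\tag{4}$$
$$\mathsf ET_j(\rho)^2\le CL^r,\tag{5}$$
*where $\omega_j\in[c,C]$ is the value of $\binom{2r-2}{r-1}\theta^{r-1}(q_2+\theta p_2)^rq_1p_2$ at $x_j$.*

**Proof.** Let $a\in[0,1]$ satisfy $|a-p_2(x_j)|\le C\delta$. By independence and (2),
$$\mathsf EH_j(\rho,a)=\mathcal L_r\Big(\prod_{t_i\in I_j}(1+e_iw-f_iy)\Big),$$
where
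$$e_i=\mu q_1(t_i)p_2(t_i)(\theta(t_i)-\rho),\qquad f_i=(\mu p_1(t_i)-\rho a)(p_2(t_i)-a).$$
The first factor of $f_i$ vanishes at $a=p_2(t_i)$, $\rho=\theta(t_i)$, so it is $O(\delta+\varepsilon)$. Hence
$$\sum|e_i|\le CL\varepsilon,\qquad \sum|f_i|\le C(\Lambda+L\varepsilon).$$

Expand the product. A term with more than $r$ nonconstant factors is divisible by $w^{r+1}$ and is annihilated by $\mathcal L_r$. The other terms are of three kinds.

- Terms containing no $e_i$ are multiples of powers of $y$. By Lemma 1 only $y^r$ survives. Its contribution is $O((\Lambda+L\varepsilon)^r)=O(\Lambda^r+(L\varepsilon)^2)$.
- Terms containing some $e_i$ and at least one more nonconstant factor contribute $O(L\varepsilon(L\varepsilon+\Lambda))$.
- The terms $e_iw$ contribute $\mathcal L_r(w)\sum e_i=\sum(\omega_j+O(\delta+\varepsilon))(\theta(t_i)-\rho)$.

Now $\theta(t_i)-\theta(x_j)=O(b^{\min(\gamma,1)})$ and $\delta\le\sqrt\Lambda$. Thus (4) holds with $H_j(\rho,a)$ in place of $T_j(\rho)$. By independence of the cells, $\mathsf ET_j(\rho)$ is the polar form of $\mathsf EH_j(\rho,\cdot)$ at the points $\mathsf E\hat p_{2j_l}=p_2(x_j)+O(\delta)$. Applying (3) to $L^{-1}\mathsf EH_j(\rho,\cdot)-\omega_j(\theta(x_j)-\rho)$ proves (4).

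For $a\in[0,1]$, the coefficient of $w^s$ in the product defining $H_j$ is $\sigma_s$ of $2L$ bounded numbers whose sum is
$$Z=L\{\mu(\mu\hat p_{1j}-\rho a)-\rho(\hat p_{2j}-a)\}.$$
Their power sums of order $k\ge2$ are $O(L)=O(L^{k/2})$. By Newton's identities this coefficient is $O((|Z|+\sqrt L)^s)$. So (3) gives $|T_j(\rho)|\le C(L\xi+\sqrt L)^r$, where
$$\xi=|\hat p_{1j}-p_1(x_j)|+|\hat p_{2j}-p_2(x_j)|+\max_l|\hat p_{2j_l}-p_2(x_j)|+\varepsilon .$$
Hoeffding's inequality and $\delta\le L^{-1/2}$ give $\mathsf E\xi^{2r}\le CL^{-r}$, which proves (5). ∎

**Theorem 1.** *Let $b\to0$ and $(d-2)\gamma\le d$. Then $\mathcal R_n\le C\psi_n$ for all large $n$.*

**Proof.** It is enough to construct, for each $r\le R$, an estimate with risk $O(b^\gamma+B_r+V_r)$. The estimate may depend on the parameters of $\Sigma$.

Let $c_0$ be a small constant, chosen below. If $\Lambda>c_0$ or $V_r>\delta^2$, then $B_1+V_1\le C(B_r+V_r)$. So we need only treat $r=1$ and the case
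$$r\ge2,\qquad\Lambda\le c_0,\qquad V_r\le\delta^2=\Lambda/L.\tag{6}$$

Let $J$ be the least integer greater than $\gamma_0$ for which $h=Jb$ satisfies $h^\gamma\ge V_r$. Then $h\to0$ and
$$h^\gamma\le C(V_r+b^\gamma),\qquad \frac{L^{r-1}}{nh^d}\le V_r^2 .\tag{7}$$
Take a cube of side $h$ that contains $x_0$ and consists of $J^d$ cells. Sums over $j$ in this proof refer to these cells.

Let $U_j$ be the vector of monomials of degree at most $\gamma_0$ in $(x_j-x_0)/h$, beginning with 1. The eigenvalues of $J^{-d}\sum U_jU_j^\top$ lie in $[c,C]$. Indeed, no nonzero polynomial of this degree vanishes on a grid with $J>\gamma_0$ points per side, and as $J\to\infty$ the averages converge to integrals, uniformly in the position of the cube. By Taylor's formula there is a bounded vector $\vartheta^*$, with first coordinate $\theta(x_0)$, such that $U_j^\top\vartheta^*=\theta(x_j)+O(h^\gamma)$.

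We start with a local version of the Mantel–Haenszel estimate [8]. Put
$$\hat\Gamma=J^{-d}\sum(1-\hat p_{1j})\hat p_{2j}U_jU_j^\top,\qquad \hat v=J^{-d}\sum\hat p_{1j}(1-\hat p_{2j})U_j .$$
The least eigenvalue of $\mathsf E\hat\Gamma$ is at least $2c_*$, for a constant $c_*>0$. Set $\tilde\vartheta=\hat\Gamma^{-1}\hat v$ if the least eigenvalue of $\hat\Gamma$ is at least $c_*$, and $\tilde\vartheta=0$ otherwise.

Expand $\theta(t_i)$, as a function of $(p_1(t_i),p_2(t_i))$, around the cell means $(\mathsf E\hat p_{1j},\mathsf E\hat p_{2j})$, and average over the cell. The linear terms cancel. So the odds-ratio of the cell means is
$$L^{-1}\sum_{t_i\in I_j}\theta(t_i)+O(\delta^2)=\theta(x_j)+O(b^{\min(\gamma,2)}+\delta^2)=U_j^\top\vartheta^*+O(h^\gamma+\delta^2).$$
Therefore $\mathsf E(\hat v-\hat\Gamma\vartheta^*)=O(h^\gamma+\delta^2)$. The entries of $\hat v$ and $\hat\Gamma$ have variances $O(1/(nh^d))$. By Chebyshev's inequality, the eigenvalue condition fails with probability $O(1/(nh^d))$. Consequently
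$$|\tilde\vartheta-\vartheta^*|\le C(h^\gamma+\delta^2)+\xi_0,\qquad \mathsf E\xi_0^2\le C/(nh^d).\tag{8}$$
For $r=1$, by (7) and (8), the first coordinate of $\tilde\vartheta$ has the required risk.

Now assume (6). The condition $(d-2)\gamma\le d$ gives
$$b^{\min(\gamma,1)}\le b^{d\gamma/(2\gamma+d)}=V_2\le V_r,$$
and this is its only use. Define
$$\Psi(\vartheta)=\frac1{LJ^d}\sum U_jT_j(U_j^\top\vartheta).$$
Let $\hat\vartheta$ minimize $|\Psi|$ over the ball $|\vartheta-\tilde\vartheta|\le c_1/L$, where $c_1$ is another small constant. Our estimate is the first coordinate of $\hat\vartheta$, truncated to $[0,\kappa^{-2}]$.

Let $\mathcal B$ be the nonrandom ball $|\vartheta-\vartheta^*|\le2c_1/L$. For $\vartheta\in\mathcal B$ and $\rho=U_j^\top\vartheta$, the quantity $\varepsilon$ of Lemma 2 satisfies
$$\varepsilon\le C(|\vartheta-\vartheta^*|+V_r)\le C(c_1+c_0)/L\le 1/L.$$
With $\Gamma=J^{-d}\sum\omega_jU_jU_j^\top$, inequality (4) gives
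$$|\mathsf E\Psi(\vartheta)-\Gamma(\vartheta^*-\vartheta)|\le C(B_r+V_r)+C(c_1+\sqrt{c_0})|\vartheta-\vartheta^*|.\tag{9}$$
Here $C$ does not depend on $c_0,c_1$. We take these so small that $C(c_1+\sqrt{c_0})$ is less than half the lower bound for the eigenvalues of $\Gamma$.

Each $T_j$ is independent of all but a bounded number of the others. By (5) and (7), for $\vartheta\in\mathcal B$,
$$\mathsf E|\Psi(\vartheta)-\mathsf E\Psi(\vartheta)|^2\le CL^{r-2}J^{-d}=CL^{r-1}/(nh^d)\le CV_r^2 .$$
The function $\Psi-\mathsf E\Psi$ is a polynomial of degree at most $3r$. Hence $\Xi=\sup_{\mathcal B}|\Psi-\mathsf E\Psi|$ is at most a constant times the maximum over a bounded number of nonrandom points of $\mathcal B$. By scaling, the constant does not depend on the radius. Thus $\mathsf E\Xi\le CV_r$.

On the event $|\tilde\vartheta-\vartheta^*|\le c_1/L$ we have $\hat\vartheta\in\mathcal B$ and $|\Psi(\hat\vartheta)|\le|\Psi(\vartheta^*)|$. Then (9) yields
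$$|\hat\vartheta-\vartheta^*|\le C(B_r+V_r+\Xi).$$
The nonrandom term in (8) is at most $Cc_0/L$, which is below $c_1/(2L)$ if $c_0$ is small relative to $c_1$. So the complementary event has probability at most
$$CL^2/(nh^d)\le CL^{3-r}V_r^2\le CLV_r^2\le CV_r .$$
Since the estimate is bounded, its risk is $O(B_r+V_r)$. ∎

The lower bound uses priors with matched moments, as in [12, 13]. We apply the matching to the Krawtchouk expansion of sums of Bernoulli variables [14].

Fix an integer $r\ge1$ and a number $s>0$. Let $\varphi_1,\dots,\varphi_\ell$ and $g_1,\dots,g_\ell$ be two lists of numbers, each invariant up to order under a change of sign, such that
$$|\varphi_i|\le1,\qquad \omega:=\ell^{-1}\sum\varphi_i^2\ge4^{-d},\qquad g_i^2\le4rs,\qquad\varphi_ig_i=0 .$$
For $(u,v)$ in the grid $\mathcal G=\{0,s,\dots,rs\}^2$, consider $\ell$ pairs of independent Bernoulli variables whose second members have means
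$$p_{2i}=\tfrac13+g_i+\sqrt v\,\varphi_i+u\varphi_i^2 .\tag{10}$$
Let $Q_{u,v}$ be the law of the two totals when every pair has odds-ratio 4. Let $Q'_{u,v}$ be their law when the odds-ratios are given numbers $\theta_i\in[4,4+\epsilon]$.

**Lemma 3.** *There are positive constants $c_2,\ell_0,C$, depending only on $r$ and $d$, with the following property. If $\ell\ge\ell_0$, $\lambda:=\ell s\le c_2$ and $\ell\epsilon\le c_2\lambda^r$, then for some probability measures $\pi,\pi'$ on $\mathcal G$,*
$$\chi^2\Big(\int Q'_{u,v}\,d\pi',\ \int Q_{u,v}\,d\pi\Big)\le C\epsilon^2\ell^{1-r}.$$

**Proof.** For complex $z=(z_1,z_2)$ with $|z_1|,|z_2|\le3$ put
$$G_{u,v}(z)=\prod_{i=1}^\ell\big(1+(p_{1i}-\tfrac23)z_1\big)\big(1+(p_{2i}-\tfrac13)z_2\big),$$
where $p_{1i}$ corresponds to odds-ratio 4. Define $G'_{u,v}$ in the same way for the odds-ratios $\theta_i$. All bounds below are uniform in $z$.

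If $p_2=\frac13+x$ and the odds-ratio is 4, then $p_1=\frac23+\frac{2x}{2+3x}$. The logarithm of the corresponding factor of $G_{u,v}$ is
$$\Phi(x)=X_1x+X_2x^2+O(|x|^3),\qquad X_1=z_1+z_2,\quad X_2=-\tfrac12(3z_1+z_1^2+z_2^2).$$
By symmetry, $\sum\Phi(g_i)=O(\lambda)$. Also by symmetry, $\ell^{-1}\sum\Phi(\sqrt v\varphi_i+u\varphi_i^2)$ is even in $\sqrt v$. It is therefore holomorphic and bounded in a fixed complex neighbourhood of $(u,v)=0$, and it equals $\omega(uX_1+vX_2)+O(|u|^2+|v|^2)$. Hence, for complex $|u|,|v|\le1/\ell$,
$$G_{u,v}=\exp\{\omega\ell(uX_1+vX_2)\}+O(\lambda+1/\ell).\tag{11}$$

For $k+l\le r$, let $\nu_{kl}$ be the signed measure on $\mathcal G$ representing $(\omega\lambda)^{-k-l}$ times the forward difference at the origin, with step $s$, of order $k$ in $u$ and $l$ in $v$. Its total variation is $O(\lambda^{-r})$. The integral $\int G_{u,v}\,d\nu_{kl}$ is an average of $(\omega\ell)^{-k-l}\partial_u^k\partial_v^lG_{u,v}$ over $[0,rs]^2$. By (11) and Cauchy's inequalities,
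$$\int G_{u,v}\,d\nu_{kl}=X_1^kX_2^l+O(\lambda+1/\ell).\tag{12}$$

The linear parts of $X_1$ and $X_2$ are linearly independent. So the Taylor polynomials of degree $r$ of the functions $X_1^kX_2^l$, $k+l\le r$, form a basis of the polynomials in $z$ of degree at most $r$. For small $c_2$ and large $\ell_0$, the same is true of the functions (12), and the coordinates in this basis are uniformly bounded functionals.

Take $\pi'$ uniform on $\mathcal G$ and put $F=\int(G'_{u,v}-G_{u,v})\,d\pi'$. In passing from $G$ to $G'$, each $p_{1i}$ changes by $O(\epsilon)$, so $F=O(\ell\epsilon)$. We can therefore find $\nu=\sum\alpha_{kl}\nu_{kl}$, with real $\alpha_{kl}=O(\ell\epsilon)$, such that $\int G_{u,v}\,d\nu$ and $F$ have the same Taylor polynomial of degree $r$.

Setting $z=0$ shows that $\nu$ has total mass zero. Its total variation is $O(\ell\epsilon\lambda^{-r})=O(c_2)$. Thus $\pi=\pi'+\nu$ is a probability measure for small $c_2$, and
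$$\int G'_{u,v}\,d\pi'-\int G_{u,v}\,d\pi=\sum_{k+l>r}c_{kl}z_1^kz_2^l,\qquad|c_{kl}|\le C\ell\epsilon\,3^{-k-l}.\tag{13}$$

Let $Q_0=\mathrm{Bin}(\ell,\frac23)\otimes\mathrm{Bin}(\ell,\frac13)$, and let $f',f$ be the densities of the two mixtures with respect to $Q_0$. Independent Bernoulli variables $Y_i$ with means $p+a_i$ have density $\prod\{1+a_i(Y_i-p)/(p(1-p))\}$ with respect to those with common mean $p$. Averaging over permutations gives the density of their sum:
$$\sum_k\sigma_k(a_1,\dots,a_\ell)\,(p(1-p))^{-k}\binom\ell k^{-1}\sigma_k(Y_1-p,\dots,Y_\ell-p).$$
Under the common mean $p$, the last factors are orthogonal, with squared norms $\binom\ell k(p(1-p))^k$. In both samples $p(1-p)=2/9$, so (13) gives
$$\int(f'-f)^2dQ_0=\sum_{k+l>r}\frac{c_{kl}^2(9/2)^{k+l}}{\binom\ell k\binom\ell l}\le C(\ell\epsilon)^2\sum_{k+l>r}\frac{2^{-k-l}}{\binom\ell k\binom\ell l}\le C\epsilon^2\ell^{1-r}.$$
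Here $k,l\le\ell$. The last step uses $\sum_{k=m}^\ell2^{-k}/\binom\ell k\le C\ell^{-m}$ for $0\le m\le r+1$. This holds because $\binom\ell k\ge\binom\ell m$ for $m\le k\le\ell-m$, and the remaining terms are exponentially small.

It remains to bound $f$ from below. By the inequality of arithmetic and geometric means,
$$Q_{u,v}\{S^{(1)}=k\}\ge\binom\ell k\Big(\prod p_{1i}\Big)^{k/\ell}\Big(\prod(1-p_{1i})\Big)^{1-k/\ell}.$$
The ratio of the right side to the binomial probability is $G_{u,v}(\frac32,0)^{k/\ell}G_{u,v}(-3,0)^{1-k/\ell}$. By (11) it is at least $1/2$ for $(u,v)\in\mathcal G$. The same argument applies to $S^{(2)}$. Hence $f\ge1/4$, and the lemma follows. ∎

**Theorem 2.** *Let $b\le n^{-\eta}$ for a fixed $\eta>0$. Then, in every dimension $d$, $\mathcal R_n\ge c\psi_n$ for all large $n$.*

**Proof.** We use Le Cam's argument [15, Chapter 2] in the following form. Suppose that $\theta(x_0)$ takes a fixed value under each of two priors on $\Sigma$, and that these values differ by $\epsilon$. If the Kullback divergence between the resulting laws of the counts is bounded, then $\mathcal R_n\ge c\epsilon$. Recall that this divergence is additive over independent components and does not exceed $\chi^2$.

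Fix a smooth compactly supported function $K$ with $0\le K\le1$ and $K(0)=1$. First take $p_2\equiv\frac13$ and compare $\theta\equiv4$ with $\theta(x)=4+cV_1K((x-x_0)/h)$, where $h^\gamma=V_1$. Even for the ungrouped data the divergence is $O(nh^dV_1^2)=O(1)$. So $\mathcal R_n\ge cV_1$.

Next we show that $\mathcal R_n\ge cb^\gamma$. For $L=1$ this follows from $b^\gamma\le V_1$. For $L>1$ take $p_2\equiv\frac13$ and
$$\theta(x)=4+cb^\gamma\cos\big(2\pi(x^1-x_0^1+a)/b\big),\qquad a=0\ \text{ or }\ a=\lfloor L^{1/d}/2\rfloor n^{-1/d},$$
where $x^1$ is the first coordinate of $x$. The shift permutes the values of $\theta$ at the design points of every cell, so the two laws coincide. The second choice has $a/b\in[\frac13,\frac12]$, so the values of $\theta(x_0)$ differ by at least $cb^\gamma$.

*The case $\Lambda\le1$.* Let $r\ge0$ be the least integer with $B_{r+1}\le V_{r+1}$. By (1), $r<R$. If $r=0$, or if $L<\max(\ell_0,3^d)$, then $\psi_n\le b^\gamma+CV_1$ and we are done. Otherwise
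$$\psi_n\le b^\gamma+2\min(B_r,V_{r+1}).$$
Choose a small constant $c_3$ and then a smaller one $c_4$, and put
$$s=c_3\delta^2,\qquad\epsilon=c_4\min(B_r,V_{r+1}),\qquad h^\gamma=V_{r+1}.$$
Note that $h\ge b$, because $V_{r+1}\ge V_2\ge b^\gamma$. Compare $\theta\equiv4$ with $\theta(x)=4+\epsilon K((x-x_0)/h)$. The latter has the required smoothness, since $\epsilon\le c_4\min(1,h^\gamma)$.

Let $\varphi(x)=\prod_{l=1}^d\sin(2\pi x^l/b)$, and on the cell $I_j$ set
$$p_2=\tfrac13+\sqrt{v_j}\,\varphi+u_j\varphi^2,\qquad(u_j,v_j)\in\mathcal G .$$
Since $\varphi$ vanishes on the boundaries of the cells,
$$|p_2(x)-p_2(x')|\le C\sqrt s\min(1,|x-x'|/b)\le C\sqrt{c_3}\,|x-x'|^\beta.\tag{14}$$
So all these pairs belong to $\Sigma$.

In each cell the values $\varphi(t_i)$ are symmetric and have mean square $2^{-d}$. Lemma 3 applies with $\ell=L$, $g_i=0$ and $\lambda=c_3\Lambda$, because $L\epsilon\le c_4\Lambda^r$. In the $O((h/b)^d)$ cells where the two odds-ratios differ, draw $(u_j,v_j)$ independently from the priors of that lemma. Elsewhere put $u_j=v_j=0$. The divergence is at most
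$$C(h/b)^d\epsilon^2L^{1-r}=Cnh^d\epsilon^2L^{-r}\le Cnh^{2\gamma+d}L^{-r}=C .$$
Thus $\mathcal R_n\ge c\min(B_r,V_{r+1})$, as required.

*The case $\Lambda>1$.* Here $\psi_n=b^\gamma+\delta^2+V_1$, and we must prove that $\mathcal R_n\ge c\delta^2$. Fix an integer $r\ge1/(\eta\beta)$. Put $s=c_3\delta^2$ and $\epsilon=c_4\delta^2$, and compare $\theta\equiv4$ with $\theta\equiv4+\epsilon$.

Split the $L$ pairs of each cell into groups whose sizes $\ell$ lie in $[\ell_1,2\ell_1)$, where $\ell_1=\lceil\delta^{-2}\rceil\le L$. In a group of size $\ell$, give $\lfloor\ell/4\rfloor$ indices the value $\varphi_i=1$ and as many the value $\varphi_i=-1$. Reserve another $2\lfloor\ell/4\rfloor$ indices for couples of opposite values $g_i$. All remaining $\varphi_i$ and $g_i$ are zero. The whole cell then has $m\ge L/8$ reserved couples. Give them the values $\pm kw_0/m$, $k=1,\dots,m$, where $w_0=2\sqrt{rs}$.

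In each group $c_3\le\lambda\le4c_3$ and $\ell\epsilon\le4c_4$, and $\ell_1\to\infty$. So Lemma 3 applies. Use its priors independently in all groups. There are at most $n$ groups, so the divergence between the laws of all group totals is at most $Cn\delta^{2r+2}\le C$. The cell counts are functions of the group totals and satisfy the same bound.

We still have to realize the values (10) by a Hölder function. Since $\theta$ is constant, they may be assigned to the design points of the cell in any order without changing the law of the counts.

The numbers $p_{2i}-\frac13$ lie in $[-w_0,w_0]$. Because they include the reserved values, the gaps in their increasing rearrangement are at most $16w_0/L$. List the odd ranks upwards and then the even ranks downwards, and rotate this cyclic list to begin at $w_0/m$. The first entry, and all differences of consecutive entries, are then $O(w_0/L)$.

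Assign the list to the design points in order of increasing distance from the boundary of the cell. A layer of points at one distance has at most $2dL^{1-1/d}$ elements. Adjacent design points of a cell lie in the same layer or in consecutive layers, so their values differ by $O(w_0L^{-1/d})$. The same holds for adjacent points in different cells, because $p_{2i}-\frac13=O(w_0L^{-1/d})$ in the outer layer.

The grid step is $bL^{-1/d}$, so (14) holds on the design points. By McShane's extension and truncation, $p_2$ extends to $[0,1]^d$ with the same Hölder constant and the same bounds. Both priors are therefore supported by $\Sigma$, and $\mathcal R_n\ge c\delta^2$. ∎

Finally we drop all smoothness. Suppose that the odds-ratio is constant and that the baseline values $p_2(t_i)\in(0,1)$ are arbitrary. For $1<\theta<\theta'$ put
$$D_j=S_j^{(1)}-S_j^{(2)},\qquad W=\prod_{j=1}^N\frac{1+(\theta')^{-D_j}}{1+\theta^{-D_j}} .$$
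The first assertion below comes from the known device of conditioning an exponentially tilted pair on its unordered values [16, 17]. The second shows that, without the signs of the $D_j$, the counts can give no evidence against a larger odds-ratio at any sample size.

**Lemma 4.** *Under odds-ratio $\theta'$ we have $\mathsf EW=1$ for every baseline. If $P$ is the law of the counts under odds-ratio $\theta$ and any baseline, then $dQ=W^{-1}dP$ is a mixture of laws with odds-ratio $\theta'$.*

**Proof.** By independence it suffices to consider one cell. Write $\theta=e^{2\tau}$ and $\theta'=e^{2\tau'}$. Under $P$ the odds in the two samples are $e^\tau\zeta_i$ and $e^{-\tau}\zeta_i$ for some $\zeta\in(0,\infty)^L$. Therefore
$$P(k,l)=Z^{-1}e^{\tau D}\sigma_k(\zeta)\sigma_l(\zeta),\qquad D=k-l,$$
where $Z$ is a normalizing constant. Given the unordered pair $\{k,l\}$ with $k\ne l$, the order $(k,l)$ has probability $1/(1+\theta^{-D})$, whatever $\zeta$ may be. So $W$ is a conditional likelihood ratio. This proves the first assertion and shows that $Q$ is a probability measure. Explicitly,
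$$Q(k,l)=Z^{-1}e^{\tau'D}\,\frac{\cosh\tau D}{\cosh\tau'D}\,\sigma_k(\zeta)\sigma_l(\zeta).$$

Let $T$ be the exit time from $(-\tau',\tau')$ of a standard Brownian motion started at $\tau$, and let $\xi$ be an independent standard normal variable. Optional stopping and the identity $-D^2/2=-k^2-l^2+(k+l)^2/2$ give
$$\frac{\cosh\tau D}{\cosh\tau'D}=\mathsf Ee^{-TD^2/2}=\mathsf E\,a_ka_l,\qquad a_k=\exp(-Tk^2+\sqrt T\,\xi k).$$

Laguerre's theorem (see [18]) states that if a real polynomial $\sum c_kz^k$ has only real zeros, then so does $\sum e^{-Tk^2}c_kz^k$ for $T\ge0$. Hence $\sum a_k\sigma_k(\zeta)z^k$ has only real zeros. Its coefficients are positive and its constant term is 1. It therefore equals $\prod_{i=1}^L(1+\zeta_i'z)$ for a random vector $\zeta'\in(0,\infty)^L$. Thus
$$Q(k,l)=Z^{-1}\,\mathsf E\big[e^{\tau'D}\sigma_k(\zeta')\sigma_l(\zeta')\big].$$
This is a positive combination of laws with odds-ratio $\theta'$, and it has total mass 1. ∎

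Fix a law $P$ as in Lemma 4, and consider tests, based on the counts, of the hypothesis that the odds-ratio is $\theta'$. Let $\alpha_n$ be the infimum, over all tests, of the sum of two errors: the supremum over baselines of the probability of rejecting a true hypothesis, and the probability of accepting it under $P$.

**Theorem 3.** *Let $1<\theta<\theta'$ be fixed, and let $m_n=\sum_jP\{S_j^{(1)}<S_j^{(2)}\}$. For every $n$, $L$ and baseline,*
$$\tfrac12e^{-4m_n}\le\alpha_n\le2e^{-cm_n},$$
*where $c>0$ depends only on $\theta,\theta'$. In particular, $\alpha_n\to0$ if and only if $m_n\to\infty$.*

*If under $P$ the regression functions are fixed constants $p_1>p_2$, put*
$$\lambda_*=-\frac1{2\log(\sqrt{p_1p_2}+\sqrt{q_1q_2})}.$$
*Then $\alpha_n\to0$ when $\limsup L/\log n<\lambda_*$, and $\alpha_n\to1$ when $\liminf L/\log n>\lambda_*$.*

**Proof.** Put $u_k=1/(1+\theta^k)$, $u_k'=1/(1+(\theta')^k)$ and
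$$\Delta(k)=1-\sqrt{u_ku_k'}-\sqrt{(1-u_k)(1-u_k')}.$$
The laws $P$ and $Q$ differ only in the conditional distribution of the signs of the $D_j$. Their Hellinger affinity is therefore
$$A=\mathsf E_PW^{-1/2}=\prod_j\big(1-\mathsf E_P\Delta(|D_j|)\big).$$
We have $\Delta(0)=0$ and $\sup_{k\ge1}u_k'/u_k<1$. So, for $k\ge1$,
$$cu_k\le\tfrac12\big(\sqrt{u_k}-\sqrt{u'_k}\big)^2\le\Delta(k)\le u_k\le\tfrac12 .$$
Since $u_k=P\{D_j<0\mid|D_j|=k\}$, it follows that $e^{-2m_n}\le A\le e^{-cm_n}$.

Reject the hypothesis when $W\ge1/A$. By Lemma 4 and Markov's inequality, the first error is at most $A$. Markov's inequality for $W^{-1/2}$ bounds the second by $\sqrt A$. Conversely, $Q$ is a mixture of laws satisfying the hypothesis, so
$$\alpha_n\ge1-\|P-Q\|_{\mathrm{TV}}\ge1-\sqrt{1-A^2}\ge A^2/2 .$$
This proves both inequalities. It also shows that $\alpha_n\to1$ when $m_n\to0$.

For constant $p_1>p_2$, the variable $D_j$ is a sum of $L$ independent copies of $Y^{(1)}-Y^{(2)}$, and
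$$\min_t\mathsf Ee^{t(Y^{(1)}-Y^{(2)})}=(\sqrt{p_1p_2}+\sqrt{q_1q_2})^2=e^{-1/\lambda_*}.$$
By Chernoff's bound and Cramér's theorem, for every $\epsilon>0$ there is $c_\epsilon>0$ such that, for all $L\ge1$,
$$c_\epsilon e^{-(1+\epsilon)L/\lambda_*}\le P\{D_j<0\}\le e^{-L/\lambda_*}.$$
Since $m_n=(n/L)P\{D_1<0\}$, the last two assertions follow. ∎
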